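# On the avoidance of strict saddle points by the modified Polak–Ribière–Polyak method with short Armijo trial steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Zhou [ANZIAM J., 55 (2014) E79–E89] showed that, under the standard Armijo line search, all limit points of the modified Polak–Ribière–Polyak method are stationary. We prove a second-order result for the same algorithm. Let the objective be twice continuously differentiable, with an $L$-Lipschitz gradient near a bounded level set. If the trial step parameter $\tau$ and the Armijo constant $\delta$ satisfy $\tau L\le\min\{1/8,\,2(1-\delta)\}$, then the initial points in the level set that lead to a strict saddle point form a null set. If, in addition, the stationary points are nondegenerate, then almost every such initial point gives R-linear convergence to a local minimizer. A smooth example shows that $1/8$ cannot be replaced by $0.16$. For arbitrary $\tau$, we also obtain a rate near a nondegenerate minimizer that does not deteriorate as $\tau$ grows.

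*Subject class:* 90C30, 65K05

*Keywords:* conjugate gradients; PRP method; strict saddle points; linear convergence

## Contents

1. Introduction
2. Convergence properties
3. A counterexample
4. Conclusions

References

## 1 Introduction

We are concerned with the unconstrained problem

$$\min f(x),\qquad x\in\mathbb R^n,\tag{1}$$

for a smooth and possibly non-convex function $f$. Write $g=\nabla f$, $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$.

The modified Polak–Ribière–Polyak (MPRP) method of Zhang et al. [12] sets $x_{k+1}=x_k+\alpha_kd_k$, with $d_0=-g_0$ and

$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^Ty_k}{\|g_k\|^2}\,d_k-\frac{g_{k+1}^Td_k}{\|g_k\|^2}\,y_k.\tag{2}$$

Whatever the step sizes, these directions satisfy

$$g_k^Td_k=-\|g_k\|^2.\tag{3}$$

Given $\tau>0$ and $\rho,\delta\in(0,1)$, the standard Armijo line search takes for $\alpha_k$ the largest of the numbers $\tau\rho^j|g_k^Td_k|/\|d_k\|^2$, $j=0,1,\dots$, for which

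$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k.\tag{4}$$

Zhang et al. [12] obtained $\liminf\|g_k\|=0$ with a different backtracking rule. Li and Tian [6] proved $n$-step quadratic convergence of a restarted version for strongly convex functions. The closest work is that of Li and Zhou [7]. For the line search (4), a bounded level set and an $L$-Lipschitz gradient, they proved $\lim\|g_k\|=0$. They also proved R-linear convergence, assuming that the iterates tend to a point with positive definite Hessian. These results leave open whether the method typically reaches such a point. The limit might instead be a *strict saddle point*, that is, a stationary point at which the Hessian has a negative eigenvalue.

For gradient descent with a fixed step below $1/L$, Panageas and Piliouras [11] and Lee et al. [5] showed that strict saddle points attract only a null set. O'Neill and Wright [10] treated a slightly modified heavy-ball method. Muşat and Boumal treated gradient descent with a modified Armijo rule [8] and with vanishing steps [9]. All these proofs use centre-stable manifold or centre-stable set theorems, which require the iteration to be close to a linear map near the saddle. They do not apply directly to (2), whose coefficients have the form $0/0$ at a stationary point. Moreover, the choice $d_0=-g_0$ confines the initial pair $(x_0,d_0)$ to a null set, so a statement about almost all pairs would not suffice.

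We overcome both difficulties by showing that, for short trial steps, the $k$th MPRP step is a Lipschitz function of $x_k$ alone. For $f\in C^2$ satisfying the assumptions of Li and Zhou, we prove the following.

- If $\tau L\le\min\{1/8,\,2(1-\delta)\}$, then the initial points attracted to stationary points with at least $m$ negative Hessian eigenvalues form a set of Hausdorff dimension at most $n-m$. The algorithm is unchanged, and the saddle points may be degenerate or non-isolated (Theorem 7).
- With randomized trial steps and arbitrarily rare restarts, an asymptotic bound of this kind at the saddle point alone suffices for almost sure avoidance (Theorem 8).
- For every $\tau$, convergence to a nondegenerate minimizer obeys a linear rate bound that is independent of $\tau$ once $\tau$ is large (Theorem 9).

Section 2 contains these results. Section 3 shows that avoidance can fail when $\tau L=0.16$, so a restriction on $\tau L$ is necessary for the unchanged algorithm.

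## 2 Convergence properties

Since the initial point will vary, we fix a number $\bar f$ and let $x_0$ range over

$$\Omega=\{x\mid f(x)\le\bar f\}.$$

By (3) and (4), the iterates remain in $\Omega$. If some $g_k$ vanishes, we continue the sequence as a constant.

**Assumption 1.**

1. The function $f$ is twice continuously differentiable and $\Omega$ is bounded.
2. There are an open set $N\supseteq\Omega$ and $L>0$ with $\|g(x)-g(x')\|\le L\|x-x'\|$ for all $x,x'\in N$.

We describe the step by the projection of $g_k$ onto the search line, a rescaling also used by Das Gupta et al. [2]. Put

$$p_k=-\frac{\|g_k\|^2}{\|d_k\|^2}\,d_k,\qquad q_k=\frac{\|d_k\|}{\|g_k\|}\ge1,\qquad t_k=\alpha_kq_k^2 .$$

Then (3) gives

$$g_k^Tp_k=\|p_k\|^2,\qquad \|g_k\|=q_k\|p_k\|,\qquad \|g_k-p_k\|^2=(q_k^2-1)\|p_k\|^2.\tag{5}$$

The number $t_k$ is the largest $t\in\{\tau\rho^j\}$ such that

$$f(x_k-tp_k)\le f(x_k)-\delta t\|p_k\|^2.\tag{6}$$

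For vectors $a,b$, the matrix $a\wedge b=ab^T-ba^T$ is skew-symmetric and has operator norm at most $\|a\|\|b\|$. Since $-d_k/\|g_k\|^2=p_k/\|p_k\|^2$, formula (2) reads $d_{k+1}=-(I+S_k)g_{k+1}$, and the method becomes

$$x_{k+1}=x_k-t_kp_k,\qquad S_k=\frac{p_k\wedge y_k}{\|p_k\|^2},\qquad p_{k+1}=\frac{\|g_{k+1}\|^2(I+S_k)g_{k+1}}{\|(I+S_k)g_{k+1}\|^2},\tag{7}$$

with $p_0=g_0$. As $S_kg_{k+1}$ is orthogonal to $g_{k+1}$,

$$q_{k+1}^2\le1+\|y_k\|^2/\|p_k\|^2.\tag{8}$$

The first lemma is a form of the basic estimate of Li and Zhou [7].

**Lemma 2.** *Under Assumption 1, every $t\in(0,2(1-\delta)/L]$ satisfies (6), and $q_k^2\le1+\tau^2L^2$. Consequently $\lim\|g_k\|=0$.*

**Proof:** Whenever the segment from $x_k$ to $x_k-tp_k$ lies in $N$,

$$f(x_k-tp_k)\le f(x_k)-t(1-Lt/2)\|p_k\|^2 .$$

For $t<2/L$, this places the segment in the compact set $\Omega\subseteq N$. By continuation in $t$, the inequality therefore holds for all $t<2/L$, which gives the first claim. The second follows from (8). Thus $t_k$ is bounded away from zero and $q_k$ is bounded, and summing (6) gives $\sum\|g_k\|^2<\infty$. ∎

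In Lemmas 3–6 we study (7) in a normalized setting. The steps $t_k\in(0,1]$ are prescribed, and $g_k=G(x_k)$ for a map $G:\mathbb R^n\to\mathbb R^n$ with Lipschitz constant $1/8$. This map need not be a gradient.

Let $U=\{x\mid G(x)\ne0\}$. For $x_0\notin U$ we set $x_k=x_0$ and $p_k=0$. For $x_0\in U$ we have $\|y_k\|\le\|p_k\|/8\le\|g_k\|/8$, so all iterates lie in $U$. Relations (5) and (8) still hold, and give

$$\|S_k\|\le\tfrac18,\qquad \|g_{k+1}-p_k\|\le\tfrac14\|p_k\|,\qquad \|g_{k+1}\|\le\tfrac{\sqrt{65}+1}{8}\|p_k\|\le\tfrac87\|p_k\|.\tag{9}$$

Along such an orbit, $p_{k+1}$ is a smooth function of $(g_{k+1},g_k,p_k)$. We need two bounds for its derivative.

**Lemma 3.** *Let $x_0\in U$, and let $\pi_+$ be the derivative of $p_{k+1}$ when $(g_{k+1},g_k,p_k)$ varies in the direction $(\gamma_+,\gamma,\pi)$. Then*

$$\|\pi_+\|\le\tfrac18\|\gamma_+\|+\Big[\|\gamma_+\|^2+\big(\tfrac14\|\gamma_+\|+\tfrac87\|\gamma\|+\tfrac17\|\pi\|\big)^2\Big]^{1/2},\tag{10}$$

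$$\|\pi_+-\gamma_+\|\le\tfrac{11}{64}\|\gamma_+\|+\tfrac87\|\gamma_+-\gamma\|+\tfrac17\|\pi\|.\tag{11}$$

**Proof:** Write $g_+,p,y,S,q$ for $g_{k+1},p_k,y_k,S_k,q_{k+1}$, and put

$$u=g_+/\|g_+\|,\qquad v=p/\|p\|^2,\qquad e=(I+S)g_+ .$$

A dot denotes the directional derivative. The map $a\mapsto a/\|a\|^2$ has derivative $R_a/\|a\|^2$, where $R_a=I-2aa^T/\|a\|^2$ is a reflection. Hence

$$\|\dot v\|=\|\pi\|/\|p\|^2,\qquad \dot S=v\wedge(\gamma_+-\gamma)+\dot v\wedge y .$$

Differentiating $p_{k+1}=\|g_+\|^2e/\|e\|^2$ and using $R_ee=-e$, we obtain

$$\pi_+=q^{-2}R_e\big[(I+S)R_u\gamma_++\dot Sg_+\big].\tag{12}$$

Let $w=\|g_+\|v-u$. Expanding the square shows that $\|w\|=\|g_+-p\|/\|p\|\le1/4$. We have

$$(v\wedge\gamma_+)g_+=\big((u+w)\wedge\gamma_+\big)u,\qquad R_u\gamma_++(u\wedge\gamma_+)u=-(u^T\gamma_+)u .$$

So the bracket in (12) equals $SR_u\gamma_+-(u^T\gamma_+)u+Tu$, where

$$T=w\wedge\gamma_++\|g_+\|\,(\dot v\wedge y-v\wedge\gamma).$$

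By (9), $\|T\|\le\frac14\|\gamma_+\|+\frac87\|\gamma\|+\frac17\|\pi\|$. Since $T$ is skew-symmetric, $Tu$ is orthogonal to $u$. This proves (10).

The first term of (12) is the derivative of $q^{-2}(I+S)g_+$ with $S$ held fixed, where $q^2=1+\|Su\|^2$. It therefore equals

$$q^{-2}(I+S)\gamma_+-2q^{-4}\big((Su)^TS\dot u\big)e .$$

Here $\|\dot u\|\le\|\gamma_+\|/\|g_+\|$ and $\|e\|=q\|g_+\|$. Thus this vector differs from $\gamma_+$ by at most $(\frac1{64}+\frac18+\frac2{64})\|\gamma_+\|$. By (9), the second term of (12) has norm at most $\frac87\|\gamma_+-\gamma\|+\frac17\|\pi\|$. This proves (11). ∎

The next result removes the memory from the method. Let $X_k$ denote the map $x_0\mapsto x_k$.

**Lemma 4.** *Each $X_k$ is a bi-Lipschitz homeomorphism of $\mathbb R^n$. There are maps $F_k:\mathbb R^n\to\mathbb R^n$ with Lipschitz constant $1/2$ such that $p_k=F_k(x_k)$ for every $x_0$.*

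**Proof:** For $k=0$, take $F_0=G$. Assume the claims up to index $k$. By the contraction principle, $I-t_kF_k$ is a bi-Lipschitz homeomorphism, and hence so is $X_{k+1}=(I-t_kF_k)\circ X_k$. The latter fixes the complement of $U$ pointwise, so it maps $U$ onto $U$. The relation $F_{k+1}(x_{k+1})=p_{k+1}$ now defines $F_{k+1}$. This map is locally Lipschitz on $U$ and satisfies $\|F_{k+1}(x)\|\le\|G(x)\|$ everywhere.

Bi-Lipschitz maps preserve null sets. By Rademacher's theorem [4], $G$ is therefore differentiable at all of $x_0,\dots,x_{k+1}$ for almost every $x_0\in U$. At such a point, let $\xi_j,\gamma_j,\pi_j$ be the derivatives of $x_j,g_j,p_j$ with respect to $x_0$ in some direction. Then $\xi_{k+1}=\xi_k-t_k\pi_k$ and $\|\pi_k\|\le\frac12\|\xi_k\|$, so

$$\|\xi_k\|\le2\|\xi_{k+1}\|,\quad \|\pi_k\|\le\|\xi_{k+1}\|,\quad \|\gamma_k\|\le\tfrac14\|\xi_{k+1}\|,\quad \|\gamma_{k+1}\|\le\tfrac18\|\xi_{k+1}\|.\tag{13}$$

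Since $\frac1{32}+\frac27+\frac17<0.46$ and $\frac1{64}+0.46^2<0.48^2$, inequality (10) yields

$$\|\pi_{k+1}\|\le\big(\tfrac1{64}+0.48\big)\|\xi_{k+1}\|\le\tfrac12\|\xi_{k+1}\| .$$

The matrix $DX_{k+1}(x_0)$ is invertible, so $\xi_{k+1}$ is an arbitrary vector and $\pi_{k+1}=DF_{k+1}(x_{k+1})\xi_{k+1}$. Hence $\|DF_{k+1}\|\le1/2$ almost everywhere in $U$.

This gives the Lipschitz bound between $x$ and $x'$ whenever the segment joining them lies in $U$. Otherwise the segment contains a zero of $G$, and

$$\|F_{k+1}(x)-F_{k+1}(x')\|\le\|G(x)\|+\|G(x')\|\le\tfrac18\|x-x'\| .$$

The induction is complete. ∎

Near a zero of $G$, the derivative of $F_k$ need not approach that of $G$. However, up to a small remainder, its relative error stays below one, uniformly in $k$.

**Lemma 5.** *Let $G(z)=0$, let $G$ be continuously differentiable near $z$, and put $A=DG(z)$. For each $\varepsilon>0$ there is an open ball $B$ centred at $z$, independent of $\{t_k\}$, such that*

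$$\|F_k(x)-F_k(x')-A(x-x')\|\le\tfrac{15}{16}\|A(x-x')\|+\varepsilon\|x-x'\|\tag{14}$$

*for all $k\ge0$ and $x,x'\in B$.*

**Proof:** For almost every $x_0\in U$, the map $G$ is differentiable at every iterate. Fix such a point, keep the notation of the last proof, and put $\omega_k=\|DG(x_k)-A\|$. We claim that

$$\|\pi_k-A\xi_k\|\le\tfrac{15}{16}\|A\xi_k\|+\eta_k\|\xi_k\|,\tag{15}$$

where $\eta_0=\omega_0$ and $\eta_{k+1}=\frac{16}{21}\eta_k+3(\omega_k+\omega_{k+1})$.

For $k=0$ this follows from $\pi_0=\gamma_0$. Suppose that it holds at $k$. By (13) and $\|A\|\le1/8$,

$$\|\pi_k\|\le2\|A\xi_k\|+\eta_k\|\xi_k\|\le2\|A\xi_{k+1}\|+\tfrac14\|\pi_k\|+2\eta_k\|\xi_{k+1}\| .$$

Therefore $\|\pi_k\|\le\frac83\big(\|A\xi_{k+1}\|+\eta_k\|\xi_{k+1}\|\big)$. Also,

$$\|\gamma_{k+1}-\gamma_k\|\le\tfrac18\|\pi_k\|+(2\omega_k+\omega_{k+1})\|\xi_{k+1}\| .$$

Inserting the last bound in (11) gives

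$$\|\pi_{k+1}-A\xi_{k+1}\|\le\tfrac{11}{64}\|A\xi_{k+1}\|+\tfrac27\|\pi_k\|+3(\omega_k+\omega_{k+1})\|\xi_{k+1}\| .$$

Since $\frac27\cdot\frac83=\frac{16}{21}$ and $\frac{11}{64}+\frac{16}{21}<\frac{15}{16}$, the claim holds at $k+1$.

Let $\omega(r)$ be the supremum of $\|DG(x)-A\|$ over the points of differentiability with $\|x-z\|\le r$. Then $\omega(r)\le1/4$, and $\omega(r)\to0$ as $r\to0$. Lemma 4 and $F_j(z)=0$ give $\|x_{k-i}-z\|\le2^i\|x_k-z\|$. So $\|x_k-z\|\le r$ implies

$$\eta_k\le6\sum_{i=0}^\infty\big(\tfrac{16}{21}\big)^i\,\omega(2^{i+1}r).$$

By dominated convergence, the right side is at most $\varepsilon$ for some $r>0$. Let $B$ have this radius.

By (15), at almost every $x\in B\cap U$,

$$\|(DF_k(x)-A)\xi\|\le\tfrac{15}{16}\|A\xi\|+\varepsilon\|\xi\|\qquad\text{for all }\xi .$$

The same holds almost everywhere in $B\setminus U$. Indeed, $F_k$ and $G$ vanish on that set, so $DF_k=DG=0$ almost everywhere on it, while $\omega(r)\le\varepsilon$. Integrating along almost every segment of a given direction, and then using continuity, proves (14). ∎

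We now apply the classical device of an invariant quadratic cone.

**Lemma 6.** *In Lemma 5, suppose that $A$ is symmetric and has at least $m\ge1$ negative eigenvalues. There is an open ball $B$ centred at $z$, independent of $\{t_k\}$, with the following property. If $\sum t_k=\infty$, then the set of $x_0$ whose iterates eventually remain in $B$ has Hausdorff dimension at most $n-m$.*

**Proof:** Let $-\mu$ be the negative eigenvalue of $A$ nearest to zero, and put

$$\nu=10^{-4}\mu,\qquad Q(\xi)=\xi^TA\xi+\nu\|\xi\|^2 .$$

Take $B$ from Lemma 5 with $\varepsilon=\mu/8000$. Every eigenvalue $\lambda$ of $A$ satisfies $\lambda^2\ge-\mu\lambda$, so $\|A\xi\|^2\ge-\mu\,\xi^TA\xi$. Hence $Q(\xi)<0$ implies

$$\|A\xi\|^2\ge-\mu Q(\xi),\qquad \|A\xi\|\ge\mu\|\xi\|/100 .\tag{16}$$

Consider two orbits that lie in $B$ for all $k\ge K$. Write $\xi=x_k-x_k'$ and $\pi=F_k(x_k)-F_k(x_k')$, and suppose that $Q(\xi)<0$ for some $k\ge K$. By (14) and (16),

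$$\|\pi-A\xi\|\le\tfrac{19}{20}\|A\xi\|,\qquad 2\nu|\xi^T\pi|\le\tfrac1{25}\|A\xi\|^2 .$$

Using $t_k\le1$ and $\|A\|+\nu\le1$, we get

$$\begin{aligned}Q(\xi-t_k\pi)-Q(\xi)&\le t_k\big(\|\pi\|^2-2\pi^TA\xi+2\nu|\xi^T\pi|\big)\\&=t_k\big(\|\pi-A\xi\|^2-\|A\xi\|^2+2\nu|\xi^T\pi|\big)\\&\le-\tfrac1{20}t_k\|A\xi\|^2\le\tfrac{\mu}{20}t_kQ(\xi).\end{aligned}$$

By induction and $\sum t_k=\infty$, it follows that $Q(x_k-x_k')\to-\infty$. This is impossible because $B$ is bounded.

Let $W_K$ be the set of $K$th iterates of the orbits that lie in $B$ from index $K$ onwards. We have shown that $Q(\xi)\ge0$ for every difference $\xi$ of two points of $W_K$. Split $\xi=\xi^-+\xi^+$ along the negative and nonnegative spectral subspaces of $A$. Then $(\mu-\nu)\|\xi^-\|^2\le\|\xi^+\|^2$. So $W_K$ is a Lipschitz graph over a subset of a space of dimension at most $n-m$. The set in the lemma is $\bigcup_KX_K^{-1}(W_K)$, and each $X_K^{-1}$ is Lipschitz. ∎

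This leads to the main result.

**Theorem 7.** *Let Assumption 1 hold, and apply the MPRP method with the line search (4), where*

$$\tau L\le\min\{1/8,\;2(1-\delta)\}.\tag{17}$$

*For $1\le m\le n$, let $E_m$ be the set of $x_0\in\Omega$ from which the iterates converge to a stationary point whose Hessian has at least $m$ negative eigenvalues. Then $E_m$ has Hausdorff dimension at most $n-m$. In particular, for almost every $x_0\in\Omega$, we have $\|g_k\|\to0$ and the iterates do not converge to a strict saddle point.*

**Proof:** By Lemma 2 and (17), the first trial step is always accepted. Kirszbraun's theorem [4] states that a Lipschitz map from a subset of $\mathbb R^n$ into $\mathbb R^n$ extends to the whole space with the same constant. Let $G$ be such an extension of $g/(8L)$ from $N$.

Multiplying all gradients by a positive constant leaves $S_k$ unchanged and multiplies $p_k$ by that constant. For $x_0\in\Omega$, the MPRP iterates are therefore those of the normalized recursion with $t_k=8\tau L\le1$.

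Lemma 6 provides a ball around each stationary point in $\Omega$ with at least $m$ negative eigenvalues. As in [11], Lindelöf's lemma gives countably many of these balls that cover all such points. Every orbit starting in $E_m$ eventually remains in one of them. Thus $E_m$ lies in a countable union of sets of dimension at most $n-m$. ∎

Condition (17) involves the global constant $L$ and rules out backtracking. A variant of the method needs only a local condition. At iteration $k$, replace $\tau$ by $\tau_k$, where the $\tau_k$ are independent, positive, uniformly bounded random variables with densities, and $\sum\tau_k=\infty$ almost surely. Also reset $d_k=-g_k$ on a prescribed infinite set of indices, however sparse. The determinant argument below, and the enumeration of backtracking histories, are adapted from Muşat and Boumal [8].

**Theorem 8.** *Under Assumption 1, this variant almost surely has the following properties. For every $x_0\in\Omega$, $\|g_k\|\to0$. For almost every $x_0\in\Omega$, the iterates do not converge to any strict saddle point $z$ with*

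$$\|\nabla^2f(z)\|\,\limsup_{k\to\infty}\tau_k<\min\{1/8,\;2(1-\delta)\}.\tag{18}$$

*In particular, if $\tau_k\to0$, then this applies to all strict saddle points, for any $L$, $\rho$ and $\delta$.*

**Proof:** As in Lemma 2, $q_k$ is bounded and $t_k\ge\min\{\tau_k,\,2\rho(1-\delta)/L\}$. Hence $\sum t_k=\infty$ and $\sum t_k\|g_k\|^2<\infty$. Since $\big|\|g_{k+1}\|^2-\|g_k\|^2\big|=O(t_k\|g_k\|^2)$, the sequence $\|g_k\|$ converges, and its limit must be zero.

For a finite string $J=(j_0,\dots,j_{k-1})$ of nonnegative integers, let $Y_J(x_0)$ be the $k$th iterate obtained by imposing $t_i=\tau_i\rho^{j_i}$. It is continuously differentiable in $(x_0,\tau_0,\dots,\tau_{k-1})$ on the open set where $g_0,\dots,g_{k-1}\ne0$. The Jacobians with respect to $x_0$ satisfy

$$Dx_{k+1}=Dx_k-\tau_k\rho^{j_k}Dp_k,$$

where $Dx_k$ and $Dp_k$ do not depend on $\tau_k$. If $Dx_k$ is nonsingular, then $\det Dx_{k+1}$ is a nonzero polynomial in $\tau_k$. By induction and Fubini's theorem, almost surely every $Y_J$ has a nonsingular Jacobian almost everywhere on its domain. Fix such a realization with $\sum\tau_k=\infty$. By the inverse function theorem, preimages of null sets under each $Y_J$ are null.

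Take a rational $\Lambda>0$ and a strict saddle point at which $\|\nabla^2f\|<\Lambda$. Choose a ball around it on which this bound persists, and extend $g/(8\Lambda)$ from that ball by Kirszbraun's theorem. Lemma 6 gives a ball $B$, which we shrink to lie inside the first one. For each $\Lambda$, retain countably many balls $B$ covering all these saddle points. For each retained ball, and each $K$ with $8\Lambda\tau_k\le1$ for all $k\ge K$, apply Lemma 6 with the steps $\{8\Lambda\tau_k\}_{k\ge K}$. Let $Z$ be the union of the resulting countably many null sets.

Suppose that $x_k\to z$, where $z$ is a strict saddle point satisfying (18). Choose a rational $\Lambda>\|\nabla^2f(z)\|$ such that $\Lambda\tau_k\le\min\{1/8,\,2(1-\delta)\}$ for large $k$. Choose a corresponding retained ball $B$ containing $z$. For large $k$, the first trial segment lies in $B$ and the first trial step is accepted. Hence $x_K\in Z$ for a sufficiently large restart index $K$. Also $x_K=Y_J(x_0)$ for some $J$, where a shorter string is used if the method has terminated. So $x_0$ lies in the null set $\bigcup_JY_J^{-1}(Z)$. ∎

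We return to the original algorithm and consider its local rate. The contraction factor obtained by Li and Zhou [7] tends to one as $\tau\to\infty$, because it rests on a lower bound for each single step size. Bounding the average step size removes this loss. Condition (17) is not needed here.

**Theorem 9.** *Let Assumption 1 hold and let $\tau>0$ be arbitrary. Suppose that the MPRP iterates with the line search (4) converge to $x^*$, and that the eigenvalues of $\nabla^2f(x^*)$ lie in $[\lambda,\Lambda]$ with $\lambda>0$. Then*

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le e^{-\delta\lambda/C},\qquad C=\max\Big\{\frac1\tau,\frac{\Lambda}{2\rho(1-\delta)}\Big\}+2(1-\delta)\Lambda .\tag{19}$$

**Proof:** We may assume that no $g_k$ vanishes. Fix $\lambda'\in(0,\lambda)$ and $\Lambda'>\Lambda$, and define $C'$ as $C$ with $\Lambda'$ in place of $\Lambda$. Put $A=\nabla^2f(x^*)$ and $s_k=-t_kp_k$.

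All trial points tend to $x^*$. The argument of Lemma 2 therefore gives $t_k\ge\min\{\tau,\,2\rho(1-\delta)/\Lambda'\}$ for large $k$. Taylor's theorem and (6) give

$$y_k=As_k+o(\|s_k\|),\qquad \big(\tfrac12+o(1)\big)s_k^TAs_k\le(1-\delta)t_k\|p_k\|^2 .$$

Since $\|As_k\|^2\le\Lambda s_k^TAs_k$, we have $\|y_k\|^2\le2(1-\delta)\Lambda't_k\|p_k\|^2$ for large $k$. By (8), there is thus an index $K$ with $q_{k+1}^2\le C't_k$ for $k\ge K$. Equivalently,

$$\alpha_k\ge\frac{q_{k+1}^2}{C'q_k^2}.$$

The product of these bounds telescopes, so the inequality of arithmetic and geometric means yields

$$\frac1j\sum_{k=K}^{K+j-1}\alpha_k\ge\frac{q_K^{-2/j}}{C'} .$$

For large $k$ we also have $\|g_k\|^2\ge2\lambda'[f(x_k)-f(x^*)]$. Then (3) and (4) give

$$f(x_{k+1})-f(x^*)\le e^{-2\delta\lambda'\alpha_k}\,[f(x_k)-f(x^*)].$$

Finally, $f(x_k)-f(x^*)\ge\frac12\lambda'\|x_k-x^*\|^2$ for large $k$. These estimates prove (19) with $\lambda'/C'$ in place of $\lambda/C$. Let $\lambda'\to\lambda$ and $\Lambda'\to\Lambda$. ∎

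For functions with nondegenerate stationary points, positive definiteness of the limiting Hessian can now be deduced rather than assumed.

**Corollary 10.** *Let the hypotheses of Theorem 7 hold.*

1. *If $f$ is real analytic, or has at most countably many stationary points in $\Omega$, then for almost every $x_0\in\Omega$ the iterates converge to a stationary point with positive semidefinite Hessian.*
2. *If the Hessian is nonsingular at every stationary point in $\Omega$, then for almost every $x_0\in\Omega$ the iterates converge to a strict local minimizer, at the R-linear rate (19).*

**Proof:** The iterates are bounded and $\|x_{k+1}-x_k\|\le\tau\|g_k\|\to0$. Their limit points therefore form a connected set of stationary points. If this set is countable, it is a single point.

For analytic $f$ we use a theorem of Absil et al. [1]. It states that a bounded sequence converges if, for some $c>0$ and all $k$,

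$$f(x_k)-f(x_{k+1})\ge c\,\|g_k\|\,\|x_{k+1}-x_k\|,$$

and if $f(x_{k+1})=f(x_k)$ implies $x_{k+1}=x_k$. By (5), (6) and Lemma 2, both conditions hold with $c=\delta(1+\tau^2L^2)^{-1/2}$.

Part 1 now follows from Theorem 7. In part 2 the stationary points are isolated, so part 1 applies. The limiting Hessian is then positive definite, and Theorem 9 gives the rate. ∎

## 3 A counterexample

Gradient descent with the fixed step $\tau$ avoids strict saddle points whenever $\tau L<1$ [5]. For the MPRP method the admissible range is much shorter.

**Theorem 11.** *Let $\tau>0$, $\rho\in(0,1)$ and $0<\delta\le0.92$. There is $f\in C^\infty(\mathbb R^2)$ with bounded level sets and $\tau\|\nabla^2f\|\le0.16$ everywhere such that, from a nonempty open set of initial points, the MPRP method with the line search (4) converges to a nondegenerate saddle point.*

**Proof:** By scaling $f$, we may take $\tau=1$. Since $0.16\le2(1-\delta)$, Lemma 2 gives $t_k=1$ for any function with the stated bounds. Write $x=(s,w)$, and put $a=0.158$, $r=1+a$ and $s_k=r^k$. We construct an orbit on the axis $w=0$ along which a transverse perturbation vanishes to first order. We then make this cancellation exact.

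*Step 1: a linear recurrence.* For $\lambda\in[0,a]$, let $\xi_0=1$, $\pi_0=\lambda$ and

$$\xi_{k+1}=\xi_k-\pi_k,\qquad \pi_{k+1}=\lambda\xi_{k+1}+r(a+\lambda)\pi_k.\tag{20}$$

Define

$$\Theta_K(\lambda)=\xi_K-\pi_K-r(\lambda\xi_K+a\pi_K).$$

Then $\Theta_K(0)=1$. For $\lambda=a$, the matrix of (20) has trace $1.207928$ and determinant $0.365928$. Since $1.207928^2<1.46<4\times0.365928$, its eigenvalues are not real. Hence $\Theta_K(a)=c\,\varrho^K\cos(K\vartheta+\vartheta_0)$ with $\varrho>0$ and $\sin\vartheta\ne0$, and this is nonpositive for some $K\ge1$. Fix such a $K$ and, by continuity, a number $\lambda\in(0,a]$ with $\Theta_K(\lambda)=0$.

*Step 2: a preliminary function.* Choose a smooth coercive function $\phi$ on $\mathbb R$, with $|\phi''|\le0.159$, such that:

- $\phi'(s_k)=-as_k$ for $0\le k\le K+1$;
- $\phi'$ is constant near $[s_{K+1},s_{K+2}]$;
- $\phi'<0$ on $[s_{K+2},s^*)$ and $\phi'(s^*)=0<\phi''(s^*)$, for some $s^*>s_{K+2}$.

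This is possible because the prescribed values of $\phi'$ have difference quotients $-a$, and $a<0.159$.

Choose a smooth, compactly supported $h$ with $|h|\le a$, such that $h=\lambda$ near $[s_0,s_K]$, $h=0$ near $[s_{K+1},s_{K+2}]$, and $h(s^*)<0$. Let $\chi$ be smooth and compactly supported, with $|\chi''|\le1$ and $\chi(w)=w^2/2$ near zero. Let $\psi$ be smooth and coercive, with $|\psi''|\le a$ and $\psi=0$ on $[-1,1]$. Set

$$f_0(s,w)=\phi(s)+\epsilon^2h(s)\chi(w/\epsilon)+\psi(w).$$

This function is coercive, and equals $\phi(s)+h(s)w^2/2$ in a strip around the axis. For small $\epsilon$, its last two terms have disjoint supports and $\sup\|\nabla^2f_0\|\le0.159+O(\epsilon)<0.16$.

Starting from $(1,0)$, we have $S_k=0$ and $p_k=g_k$ throughout. Hence $x_k=(s_k,0)$ for $k\le K+2$.

*Step 3: cancellation to first order.* Run (7) with $t_k=1$, $x_0=(s,w)$ and $g_0=p_0=(\eta_1,\eta_2)$, using $g_k=\nabla f_0(x_k)$ for $k\ge1$. Let $\Phi(s,w,\eta_1,\eta_2)$ be the second coordinate of $x_{K+2}$. It is smooth near $(1,0,-a,0)$ and vanishes when $w=\eta_2=0$.

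At this base point, $g_{k+1}=rg_k$ for $k\le K$. Variations of $w$ and $\eta_2$ remain transverse to the axis, and by (12) their second coordinates satisfy

$$\xi_{k+1}=\xi_k-\pi_k,\qquad \pi_{k+1}=\gamma_{k+1}+r(\gamma_k-\gamma_{k+1}+a\pi_k),\qquad 0\le k\le K .$$

Here $\pi_0=\gamma_0$, $\gamma_k=\lambda\xi_k$ for $1\le k\le K$, and $\gamma_{K+1}=0$. Therefore

$$\xi_{K+2}=\xi_K-\pi_K-r(\lambda\xi_K+a\pi_K).\tag{21}$$

Taking $(\xi_0,\gamma_0)=(1,\lambda)$ reproduces (20) up to index $K$, so at the base point

$$\Phi_w+\lambda\Phi_{\eta_2}=\Theta_K(\lambda)=0.\tag{22}$$

The map from $(\xi_0,\gamma_0)$ to $(\xi_1,\pi_1)$ is invertible, since $\xi_1=\xi_0-\gamma_0$ and $\pi_1=r^2\gamma_0-a\lambda\xi_1$. The next $K-1$ maps have determinant $r(a+\lambda)\ne0$, and the linear form (21) is nonzero. Thus $(\Phi_w,\Phi_{\eta_2})\ne(0,0)$, and (22) forces $\Phi_{\eta_2}\ne0$.

By the implicit function theorem, $\Phi=0$ is locally equivalent to $\eta_2=H(s,w,\eta_1)$, where $H$ is smooth and

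$$H(s,0,\eta_1)=0,\qquad H_w(1,0,-a)=\lambda.\tag{23}$$

*Step 4: exact cancellation.* The Cauchy problem

$$\partial_wf_1=H(s,w,\partial_sf_1),\qquad f_1(s,0)=\phi(s),$$

has smooth data and is noncharacteristic. By the method of characteristics [3, §3.2], it has a smooth solution near $(1,0)$. By (23), $\partial_wf_1(s,0)=0$ and $\partial_w^2f_1(1,0)=\lambda$. So $f_1$ and $f_0$ agree to second order at $(1,0)$.

Let $\kappa$ be a smooth, compactly supported function equal to one near the origin, and set

$$f(x)=f_0(x)+\kappa\big((x-(1,0))/\epsilon'\big)\,\big(f_1(x)-f_0(x)\big).$$

The added term has Hessian $O(\epsilon')$. For small $\epsilon'$, we thus have $\|\nabla^2f\|\le0.16$ everywhere, and $f=f_0$ on a neighbourhood of the half-plane $s\ge s_1$.

For every $x_0$ sufficiently near $(1,0)$, we now have $\Phi(x_0,\nabla f(x_0))=0$, so $x_{K+2}$ lies on the axis. The gradient is constant near the segment $[s_{K+1},s_{K+2}]\times\{0\}$. Hence $y_{K+1}=0$ and $p_{K+2}=g_{K+2}$. All later iterates stay on the axis and follow the increasing map $s\mapsto s-\phi'(s)$. They converge to $(s^*,0)$, where the Hessian $\operatorname{diag}(\phi''(s^*),h(s^*))$ is nonsingular and indefinite. ∎

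## 4 Conclusions

Under Assumption 1 and condition (17), the MPRP method with the standard Armijo line search avoids strict saddle points from almost every initial point in the level set. When the stationary points are nondegenerate, it then converges R-linearly to a local minimizer. For $\delta\le0.92$, the largest constant that could replace $1/8$ in (17) lies between $0.125$ and $0.16$; we have not determined its exact value. The local rate (19) holds for every $\tau$.
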